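# Satisfiability over Belief Bases Is NEXPTIME-Complete When a Common Ground about Implicit Beliefs Defines the Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lorini's belief base semantics for epistemic logic, a model comes with a context, which is meant to collect the belief bases compatible with the agents' common ground. Satisfiability is PSPACE-complete when the context may be chosen freely. We require it to be exactly the set of belief bases, finite or infinite, at which a given formula is true. If this formula mentions implicit beliefs, the requirement is a fixed point equation that need not be monotone. For any number of agents, we show that satisfiability becomes NEXPTIME-hard and that solvability of the equation is EXPTIME-hard, even without nested implicit beliefs. We also show that both bounds are tight for the whole language. The upper bounds rest on a fixed point theorem, which implies that an unsolvable equation already fails on a finite set of belief bases.

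## 1 Introduction

Epistemic logic usually takes an agent's doxastic alternatives as given. Lorini [12] computes them from belief bases. His logic LDA has operators $\mathtt E_i$ for explicit belief and $\mathtt I_i$ for implicit belief. A model consists of a multi-agent belief base and a *context*, the set of bases over which $\mathtt I_i$ quantifies. He proves that satisfiability is decidable, and in fact PSPACE-complete.

The context is intended to contain *all* bases compatible with the common ground. In Example 1 of [12], the common ground $p\to q$ accordingly yields the context $\{B : B\models p\to q\}$. The theorems of [12], however, let the context be any set of bases, subject only to consistency. Later work studies contexts defined by a formula [13], but that formula may not mention implicit beliefs. This excludes even the assumption that the agents are consistent, $\bigwedge_i\neg\mathtt I_i\bot$.

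We ask how much of the decidability and complexity results survives when the common ground is an arbitrary formula $\chi$ of LDA. The construction in the example then becomes an equation:
$$\mathit{Cxt}=\{B : (B,\mathit{Cxt})\models\chi\}.$$
We call its solutions *stable contexts*. The unknown is a subset of a continuum, and the right-hand side need not be monotone in it, so even decidability is not evident. We prove the following for every fixed number $n\ge1$ of agents.

- Satisfiability and model checking over consistent models with a stable context are NEXPTIME-complete, with $\chi$ part of the input. So the PSPACE bound does not extend to these models unless PSPACE = NEXPTIME.
- Deciding whether $\chi$ has any stable context, possibly empty or inconsistent, is EXPTIME-complete.
- If $\chi$ has no stable context, a finite set of bases witnesses this.

Section 2 recalls the logic and Section 3 introduces stable contexts. Section 4 proves the lower bounds. Section 5 proves a fixed point theorem for finite algebras, from which Section 6 derives the matching upper bounds. Section 7 discusses earlier work.

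## 2 Language and Belief Base Semantics

The definitions in this section come from [12]. Fix a countably infinite set $\mathit{Atm}$ of atoms and agents $1,\dots,n$. The languages $\mathcal L^0$ and $\mathcal L$ are given, respectively, by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\mathtt E_i\alpha,\qquad\qquad \varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathtt I_i\varphi .$$
Other connectives are abbreviations, and $\widehat{\mathtt I}_i$ stands for $\neg\mathtt I_i\neg$. The *depth* of a formula is the nesting depth of its operators $\mathtt I_i$.

**Definition 1 (Bases and models).** A *base* is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\mathcal L^0$ and $V\subseteq\mathit{Atm}$. It is *finite* if all its components are. The set of all bases is $\mathbf B$.

We put $B\models p$ iff $p\in V$, and $B\models\mathtt E_i\alpha$ iff $\alpha\in B_i$, with the usual Boolean clauses. A base $B'$ is an *$i$-alternative* of $B$, written $B\,\mathcal R_i\,B'$, if it satisfies every member of $B_i$.

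A *model* is a pair $(B,\mathit{Cxt})$ with $B\in\mathbf B$ and $\mathit{Cxt}\subseteq\mathbf B$. The base $B$ need not belong to $\mathit{Cxt}$. Formulas of $\mathcal L^0$ are evaluated at $B$, and
$$(B,\mathit{Cxt})\models\mathtt I_i\varphi\iff (B',\mathit{Cxt})\models\varphi\text{ for all }B'\in\mathit{Cxt}\text{ with }B\,\mathcal R_i\,B'.$$
The model is *consistent* if every member of $\mathit{Cxt}\cup\{B\}$ has an $i$-alternative in $\mathit{Cxt}$, for every $i$.

## 3 Contexts Defined by a Common Ground

### 3.1 Stable contexts

**Definition 2 (Stable context).** Let $\chi\in\mathcal L$. A context $\mathit{Cxt}$ is *$\chi$-stable* if $\mathit{Cxt}=\{B\in\mathbf B:(B,\mathit{Cxt})\models\chi\}$.

If $\chi\in\mathcal L^0$, the only stable context is $\{B:B\models\chi\}$, the one used in [12, 13]. We study three problems.

- *Existence.* Given $\chi$, is there a $\chi$-stable context?
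- *Stable satisfiability.* Given $\chi$ and $\varphi$, is $\varphi$ true in some consistent model whose context is $\chi$-stable?
- *Stable model checking.* Given $\chi$, $\varphi$ and a finite base $B$, is there a $\chi$-stable $\mathit{Cxt}$ such that $(B,\mathit{Cxt})$ is consistent and satisfies $\varphi$?

### 3.2 Labels and profiles

Let $\Sigma$ be a finite set of formulas that contains $\chi$ and every $\mathtt I_i\bot$. We assume that it is closed under subformulas, including those under $\mathtt E_i$. Let $\Sigma_0$ consist of its atoms and its formulas $\mathtt E_i\alpha$, and let $\Sigma_1$ consist of its formulas $\mathtt I_i\psi$.

A *label* is a set $\ell\subseteq\Sigma_0$ and a *profile* is a set $s\subseteq\Sigma_1$. A label lists the **true** members of $\Sigma_0$, whereas a profile lists the **false** members of $\Sigma_1$. Boolean evaluation then defines $(\ell,s)\models\psi$ for all $\psi\in\Sigma$. When $\psi\in\mathcal L^0$ we simply write $\ell\models\psi$.

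Every base $B$ has a label $\ell(B)$ and, relative to a context, a profile $\sigma_{\mathit{Cxt}}(B)$. Write $\ell\to_i\ell'$ if $\ell'\models\alpha$ for every $\mathtt E_i\alpha\in\ell$. Then $B\,\mathcal R_i\,B'$ implies $\ell(B)\to_i\ell(B')$. Define
$$g_{i,\ell}(s)=\{\mathtt I_i\psi\in\Sigma_1:(\ell,s)\models\chi\text{ and }(\ell,s)\not\models\psi\},$$
and consider the following equations, one for each $B\in\mathbf B$:
$$\sigma(B)=\bigcup_i\ \bigcup_{B\,\mathcal R_i\,B'}g_{i,\ell(B')}(\sigma(B')).\tag{1}$$

**Lemma 1.** *The solutions of (1) are exactly the maps $\sigma_{\mathit{Cxt}}$ with $\mathit{Cxt}$ a $\chi$-stable context.*

*Proof.* If $\mathit{Cxt}$ is stable, then $B'\in\mathit{Cxt}$ iff $(\ell(B'),\sigma_{\mathit{Cxt}}(B'))\models\chi$. So (1) restates the truth condition of $\mathtt I_i$.

Conversely, let $\sigma$ solve (1) and put $\mathit{Cxt}=\{B:(\ell(B),\sigma(B))\models\chi\}$. By (1), $\mathtt I_i\psi\in\sigma(B)$ iff some $i$-alternative $B'\in\mathit{Cxt}$ has $(\ell(B'),\sigma(B'))\not\models\psi$. Induction on $\psi\in\Sigma$ now shows that $(B,\mathit{Cxt})\models\psi$ iff $(\ell(B),\sigma(B))\models\psi$. Hence $\sigma=\sigma_{\mathit{Cxt}}$, and the case $\psi=\chi$ gives stability. ∎

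The next lemma builds bases with prescribed alternatives in all of $\mathbf B$. The bases it builds are infinite.

**Lemma 2.** *Let $W$ be a finite set of nodes $x$, disjoint from $\mathbf B$, with labels $\ell(x)$. For all $x$ and $i$, let $\mathit{Alt}_i(x)\subseteq W\cup\mathbf B$ be finite, with $\ell(x)\to_i\ell(y)$ for all $y\in\mathit{Alt}_i(x)$. Then there are pairwise distinct bases $B^x$ with labels $\ell(x)$ whose $i$-alternatives are exactly the $B^y$ with $y\in\mathit{Alt}_i(x)$. Here $B^y=y$ for $y\in\mathbf B$.*

*Proof.* The atoms true at $B^x$ are those in $\ell(x)$, together with one atom outside $\Sigma$ that is private to $x$. We decide whether $\alpha\in B_i^x$ by recursion on the length of $\alpha$, for all $x$ and $i$ at once:

- if $\mathtt E_i\alpha\in\Sigma$, then $\alpha\in B^x_i$ iff $\mathtt E_i\alpha\in\ell(x)$;
- otherwise, $\alpha\in B^x_i$ iff $B^y\models\alpha$ for all $y\in\mathit{Alt}_i(x)$.

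The recursion is well founded, since the truth of $\alpha$ at a base depends only on atoms and on the membership of proper subformulas of $\alpha$. The label of $B^x$ is $\ell(x)$, and every $B^y$ with $y\in\mathit{Alt}_i(x)$ satisfies all of $B_i^x$.

Let $B'$ differ from all these $B^y$. For each $y$, some formula $\delta_y\in\mathcal L^0$ is true at $B^y$ and false at $B'$. Let $\delta$ be their disjunction ($\bot$ if there are none), prefixed with enough double negations that $\mathtt E_i\delta\notin\Sigma$. Then $\delta\in B_i^x$ and $B'\not\models\delta$, so $B'$ is not an $i$-alternative. ∎

**Example 1.** The formula $\chi=\mathtt I_1p$ holds throughout any consistent model all of whose bases satisfy $p$. Yet it has no stable context. By Lemma 2, some base $B$ falsifies $p$ and is its own only $1$-alternative. Then $(B,\mathit{Cxt})\models\chi$ iff $B\notin\mathit{Cxt}$.

**Example 2.** For $\chi=\bigwedge_i\widehat{\mathtt I}_i\top$, the equation of Definition 2 is monotone. Its least solution is empty. Its greatest solution is the union of the contexts of all consistent models.

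## 4 Lower Bounds

The main reduction combines these two examples. Self-supporting conditions, as in Example 2, let a context make exponentially many choices. The paradox of Example 1 rules out incompatible choices.

In this section, operators without an index belong to agent 1. For atoms $u,z$ and a propositional formula $\gamma$, let
$$\mathit{Pass}(u,\gamma,z)=\big(u\to\mathtt E(\gamma\to z)\big)\wedge\big(\neg u\to\mathtt E(\gamma\to\neg z)\big).$$
If this holds at $B$, then every $1$-alternative satisfying $\gamma$ gives $z$ the value that $u$ has at $B$.

All explicit beliefs in our formulas have propositional content. So, when applying Lemma 2, we specify only the true atoms of $\Sigma$ at each node and its alternatives, which are the same for all agents. We complete the label with those $\mathtt E\alpha\in\Sigma$ for which $\alpha$ holds at all the specified alternatives. The hypothesis of Lemma 2 is then met. Moreover, $\mathit{Pass}(u,\gamma,z)$ holds at the new base whenever all its alternatives satisfying $\gamma$ give $z$ the required value.

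**Theorem 1.** *For every $n\ge1$, stable satisfiability and stable model checking are NEXPTIME-hard. This holds even if $\chi$ has depth one, $\varphi=\top$, and, for model checking, $B=(\emptyset,\dots,\emptyset)$.*

*Proof.* The following problem is NEXPTIME-hard [3, Section 6.1]. Given tiles with horizontal and vertical compatibility relations, a number $k$ in unary and a word of tiles, does the $2^k\times2^k$ torus have a tiling whose first row begins with that word?

Code positions by $m\ge1$ bits and tiles by $r$ bits. In polynomial time we can write a propositional formula $\mathit{Bad}(\bar x,\bar y,\bar x',\bar y')$ which says that one of the following holds: $\bar y$ codes no tile; tile $\bar y$ at position $\bar x$ violates the initial word; or $\bar x'$ is the right or upper neighbour of $\bar x$ and the tiles $\bar y,\bar y'$ do not match. A tiling is then a function $f:\{0,1\}^m\to\{0,1\}^r$ such that $\mathit{Bad}(a,f(a),a',f(a'))$ is false for all $a,a'$.

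Let $z$ range over the atoms in $\bar x,\bar y$, and let $z'$ be its primed copy. Take further atoms $t_0,\dots,t_m,\mathit{chk},h$. Let $\chi$ be the conjunction of the following formulas.

1. Exactly one of $t_0,\dots,t_m,\mathit{chk}$ holds, and $\bigwedge_i\widehat{\mathtt I}_i\top$.
2. For each $j<m$:
$$t_j\to\bigwedge_{1\le l\le j}\mathit{Pass}(x_l,t_{j+1},x_l)\wedge\widehat{\mathtt I}(t_{j+1}\wedge x_{j+1})\wedge\widehat{\mathtt I}(t_{j+1}\wedge\neg x_{j+1}).$$
3. $t_m\to\bigwedge_z\mathit{Pass}(z,t_m,z)\wedge\widehat{\mathtt I}t_m\wedge\widehat{\mathtt I}t_0$.
4. $\mathit{chk}\to\mathit{Bad}\wedge\bigwedge_z\big(\mathit{Pass}(z,t_m\wedge h,z)\wedge\mathit{Pass}(z',t_m\wedge\neg h,z)\big)\wedge\widehat{\mathtt I}(t_m\wedge h)\wedge\widehat{\mathtt I}(t_m\wedge\neg h)$.
5. $\mathit{chk}\to\mathtt I\neg\mathit{chk}$.

Call a base satisfying $t_m$ a *leaf*.

*From a context to a tiling.* The context of a consistent model is nonempty, so let $\mathit{Cxt}$ be nonempty and stable. By clauses 1, 2 and 4 it contains a leaf. By clause 3 it then contains a base $R$ satisfying $t_0$. By clause 2, for each $a\in\{0,1\}^m$ it contains a leaf $L_a$ with $\bar x=a$. Let $f(a)$ be the value of $\bar y$ at $L_a$.

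Suppose that $\mathit{Bad}(a,f(a),a',f(a'))$ holds. Use Lemma 2 to build three bases as follows, with all unmentioned atoms of $\Sigma$ false.

| Base | Atoms | Alternatives |
|---|---|---|
| $H$ | $t_m$, $h$, and $(\bar x,\bar y)=(a,f(a))$ | $L_a,\ R$ |
| $H'$ | $t_m$, and $(\bar x,\bar y)=(a',f(a'))$ | $L_{a'},\ R$ |
| $Q$ | $\mathit{chk}$, and $(\bar x,\bar y,\bar x',\bar y')=(a,f(a),a',f(a'))$ | $H,\ H',\ Q$ |

Both $H$ and $H'$ satisfy $\chi$, so they belong to $\mathit{Cxt}$. Hence $Q$ satisfies clauses 1–4. It satisfies clause 5 iff $Q\notin\mathit{Cxt}$, which contradicts stability. So $f$ is a tiling.

*From a tiling to a context.* Let $f$ be a tiling. Call a base *good* if it falsifies $\mathit{chk}$ and, in case it is a leaf, has $\bar y=f(\bar x)$. The operator
$$G(Y)=\{B: B\text{ is good and }(B,Y)\models\chi\}$$
is monotone, because clause 5 is vacuous at good bases. Let $X$ be its greatest fixed point.

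To show that $X$ is stable, it suffices to show that $(B,X)\models\chi$ implies that $B$ is good. If $B$ is a leaf, clause 3 gives a leaf in $X$ with the same $\bar x,\bar y$, so $\bar y=f(\bar x)$ at $B$. If $B$ satisfied $\mathit{chk}$, clause 4 would give two leaves in $X$ whose values satisfy $\mathit{Bad}$. This is impossible, since they are good.

Finally, apply Lemma 2 to the binary strings of length at most $m$. A string $a$ of length $j$ satisfies $t_j$ and has $(x_1,\dots,x_j)=a$. If $j<m$, its alternatives are $a0$ and $a1$. If $j=m$, it has $\bar y=f(a)$, and its alternatives are itself and the empty string. The resulting set $Y$ of bases satisfies $Y\subseteq G(Y)$, so $X\ne\emptyset$. Every base is an alternative of $(\emptyset,\dots,\emptyset)$. By clause 1, this base therefore forms a consistent model with $X$. ∎

**Theorem 2.** *For every $n\ge1$, the existence problem is EXPTIME-hard, even for $\chi$ of depth one.*

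*Proof.* Let $\mathit{Init}(\bar z)$, $\mathit{Rule}(\bar z,\bar z',\bar z'')$ and $\mathit{Goal}(\bar z)$ be propositional formulas. Let $D$ be the least set of bit strings that contains those satisfying $\mathit{Init}$, and contains $a$ whenever $\mathit{Rule}(a,a',a'')$ holds for some $a',a''\in D$. The configurations from which an alternating polynomial-space machine with binary branching accepts form such a set. Alternating polynomial space equals EXPTIME [4], which is closed under complement. So it is EXPTIME-hard to decide whether no member of $D$ satisfies $\mathit{Goal}$.

Let $\chi$ be the conjunction of
$$\neg\mathit{chk}\to\mathit{Init}\vee\Big(\mathit{Rule}\wedge\bigwedge_z\big(\mathit{Pass}(z',h,z)\wedge\mathit{Pass}(z'',\neg h,z)\big)\wedge\widehat{\mathtt I}h\wedge\widehat{\mathtt I}\neg h\Big)$$
and $\mathit{chk}\to\widehat{\mathtt I}\mathit{Goal}\wedge\mathtt I\neg\mathit{chk}$.

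Suppose that no member of $D$ satisfies $\mathit{Goal}$. The operator $G(Y)=\{B:(B,Y)\models\neg\mathit{chk}\wedge\chi\}$ is monotone, and it maps the set of bases with $\bar z\in D$ into itself. So its least fixed point $X$ contains only such bases. No base satisfies $\mathit{chk}\wedge\chi$ relative to $X$, and hence $X$ is stable.

Conversely, let $\mathit{Cxt}$ be stable. By induction on the generation of $D$, for each $a\in D$ and each value of $h$, some member of $\mathit{Cxt}$ has these values and falsifies $\mathit{chk}$. For $\mathit{Init}$, any such base will do. For $\mathit{Rule}(a,a',a'')$, Lemma 2 provides a base with $(\bar z,\bar z',\bar z'')=(a,a',a'')$ whose two alternatives are the members already found for $a'$ with $h$ and for $a''$ with $\neg h$.

If some $a\in D$ satisfied $\mathit{Goal}$, take a base satisfying $\mathit{chk}$ whose alternatives are itself and a member found for $a$. It would satisfy $\chi$ iff it did not belong to $\mathit{Cxt}$, a contradiction. ∎

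## 5 A Fixed Point Theorem

Both reductions obtain a contradiction from a cycle. But (1) also contains infinite systems of equations, and these can be unsolvable without containing any cycle, as in Yablo's paradox [17]. We show that such systems need no separate test: under a memory condition that our equations satisfy, if all possible cycles are solvable, then every system is.

### 5.1 Algebras and networks

**Definition 3 (Algebra).** An *algebra* $A$ consists of finitely many disjoint finite join-semilattices $(J_\ell,\vee,\le)$, each with a least element $0$, and finitely many maps $g:J_{\ell'}\to J_\ell$. We call the indices *sorts* and the maps *gates*. Gates need not preserve $\le$.

A *translation* is a map $s\mapsto b\vee s$ on one sort. A *polynomial* is a composition of gates and translations. A *step* is a polynomial $s\mapsto b\vee g(s)$ with $g$ a gate, and $b$ is its *offset*.

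A relation is *compatible* if it relates only elements of the same sort and is preserved by all polynomials. A *congruence* is a compatible equivalence relation. We also use compatible partial orders, written $\sqsubseteq$, which must not be confused with $\le$.

Compatible preorders are preserved by joins of arbitrary families. Indeed, only finitely many different pairs occur in a family, and we can change one argument at a time. In particular, each class of a congruence $\theta$ is closed under nonempty joins and is convex for $\le$. The quotient $A/\theta$ is again an algebra.

Let $c^\theta_\ell$ be the largest element in the class of $0\in J_\ell$. A polynomial is *$\theta$-flat* if it is constant on each $\theta$-class. It is *$\theta$-confined* if its image lies within one $\theta$-class.

**Definition 4 (Finite memory).** $A$ has *finite memory* if there is $d\ge1$ with the following property for every congruence $\theta$: any composition of $d$ steps, each with offset at least the $c^\theta_\ell$ of its sort, is $\theta$-flat.

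Finite memory passes to quotients. A congruence of $A/\mu$ has the form $\theta/\mu$, and the largest element in its class of $0$ is the image of $c_\ell^\theta$. Any offset above this image has a representative above $c_\ell^\theta$.

**Definition 5 (Network).** A *network* over $A$ is a directed multigraph of any cardinality. Each node $x$ has a sort $\ell(x)$ and a *constant* $\kappa(x)\in J_{\ell(x)}$. Each edge $e$ from $x$ to a node $y_e$ carries a gate $g_e:J_{\ell(y_e)}\to J_{\ell(x)}$. For an assignment $v$ with $v(x)\in J_{\ell(x)}$, put
$$F(v)(x)=\kappa(x)\vee\bigvee_{e\text{ from }x}g_e(v(y_e)).$$
A *solution* is a fixed point of $F$. A *cycle* is a network consisting of one finite directed cycle, possibly a loop. A *liar* is a cycle without a solution.

A network over $A$ is also a network over each quotient of $A$. We will lift solutions through a chain of quotients, which requires the following strengthening.

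**Definition 6 (Rigid solution).** Let $v$ be a solution. Consider an infinite path $x_0,x_1,\dots$, with repetitions allowed, whose edges carry the gates $g_0,g_1,\dots$. A *$v$-run* along it is a sequence $(z_k)$ with
$$z_k=v(x_k)\vee g_k(z_{k+1})\quad\text{for all }k.$$
The sequence $z_k=v(x_k)$ is always a run, called *trivial*. The solution $v$ is *rigid* if all $v$-runs along all infinite paths are trivial.

### 5.2 Three lemmas

The first lemma adapts the minimal set argument of tame congruence theory [10].

**Lemma 3.** *Let $\theta$ be minimal among the congruences different from equality. Then at least one of the following holds.*

- *(a) Every $\theta$-confined polynomial is $\theta$-flat.*
- *(b) Some compatible partial order has the $\theta$-classes as its connected components.*
- *(c) There is a* flip*, that is, a polynomial $J_\ell\to J_\ell$ whose image consists of two elements, which it exchanges.*

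*Proof.* Suppose (a) fails. Choose a confined, non-flat polynomial $p$ whose image $U\subseteq J_\ell$ has the least possible size. Then $|U|\ge2$.

Relate $s$ and $s'$ when $s\mathrel\theta s'$ and no polynomial with image in $U$ separates them. This is a congruence contained in $\theta$, and it differs from $\theta$ because of $p$. So it is equality:

$(*)$ Any two distinct $\theta$-related elements are separated by a polynomial with image in $U$.

Take $s\mathrel\theta s'$ with $p(s)\ne p(s')$. By $(*)$, some polynomial $q:J_\ell\to U$ separates $p(s)$ from $p(s')$. Then $q\circ p$ is confined and non-flat, so $q(U)=U$ by minimality. Some positive power $\varepsilon$ of $q$ therefore has image $U$ and fixes $U$ pointwise.

It follows that every polynomial $r$ on $J_\ell$ is constant or injective on $U$. Indeed, if $r$ is not constant on $U$, then $r\circ\varepsilon$ is confined and non-flat, so its image $r(U)$ has at least $|U|$ elements.

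Choose a $\le$-maximal $b\in J_\ell$ such that translation by $b$ is injective on $U$. One exists, since $0$ qualifies. Let $u,u'\in U$.

- If both are below $b$, then $b\vee u=b\vee u'$, so $u=u'$.
- If neither is below $b$, the translations by $b\vee u$ and by $b\vee u'$ are constant on $U$. Then $b\vee u=b\vee u\vee u'=b\vee u'$, so again $u=u'$.

Hence $U$ has exactly two elements $u_0,u_1$.

Put $s\sqsubseteq s'$ if $s\mathrel\theta s'$ and no polynomial with image in $U$ sends $s$ to $u_1$ and $s'$ to $u_0$. This is a compatible preorder, and it is antisymmetric by $(*)$. If (c) fails, then $u_0\sqsubseteq u_1$. The equivalence relation generated by $\sqsubseteq$ is then a congruence contained in $\theta$ and different from equality. So it is $\theta$, which gives (b). ∎

The second lemma lifts a solution when differences within classes die out along every path.

**Lemma 4.** *Let a network over $A$ have a rigid solution $C$ over $A/\theta$. For an infinite path and offsets $b_k\in C(x_k)$ with $b_k\ge\kappa(x_k)$, put*
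$$P_K=(b_0\vee g_0(\cdot))\circ\dots\circ(b_{K-1}\vee g_{K-1}(\cdot)).$$
*Suppose that, for every such path and choice of offsets, some $P_K$ is $\theta$-flat. Then the network has a rigid solution over $A$.*

*Proof.* For nonempty sets $S(x)\subseteq C(x)$, define
$$\Phi(S)(x)=\Big\{\kappa(x)\vee\bigvee_{e\text{ from }x}g_e(s_e)\ :\ s_e\in S(y_e)\text{ for each }e\Big\}.$$
This set is nonempty, and it lies in $C(x)$ because $C$ is a solution. The operator $\Phi$ preserves inclusion. Iterate it transfinitely from $C$, taking intersections at limits. The sets are finite and decreasing, so they stay nonempty, and we reach some $S=\Phi(S)$.

Suppose that some $S(x_0)$ has more than one element. We construct a path and offsets such that each $P_K$ is non-constant on $S(x_K)$, starting from the identity $P_0$.

Given $P_K$, take $s,s'\in S(x_K)$ with $P_K(s)\ne P_K(s')$. Exchanging them if necessary, we have $P_K(s)\ne P_K(s\vee s')$. Let $s$ and $s'$ arise from the choices $(s_e)$ and $(s'_e)$. We can pass from $s$ to $s\vee s'$ by joining finitely many elements $g_e(s'_e)$, one at a time. So there are an edge $e$ and an element $b$ with $s\le b\le s\vee s'$ such that
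$$P_K(b\vee g_e(s_e))=P_K(b)\ne P_K(b\vee g_e(s'_e)).$$
Here $b\ge\kappa(x_K)$, and $b\in C(x_K)$ by convexity. Extend the path by $e$, with offset $b$.

No $P_K$ along the resulting path is flat, contrary to the hypothesis. So each $S(x)$ is a singleton $\{v(x)\}$, and $v$ is a solution.

A $v$-run $(z_k)$ projects to a $C$-run, so $z_k\in C(x_k)$ by rigidity of $C$. Take $b_k=v(x_k)$ and a flat $P_K$. Then $z_0=P_K(z_K)=P_K(v(x_K))=v(x_0)$. The same argument applies to every tail of the run, so $v$ is rigid. ∎

The third lemma moves the constants along a compatible order while keeping rigidity.

**Lemma 5.** *Let $\sqsubseteq$ be a compatible partial order. Let two networks differ only in their constants, with $\kappa(x)\sqsubseteq\kappa'(x)$ for all $x$. If the first has a rigid solution, so does the second.*

*Proof.* Let $v$ be a rigid solution of the first network, and let $F$ be the operator of the second. Order assignments pointwise by $\sqsubseteq$. Then $F$ is monotone and $v\sqsubseteq F(v)$.

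*Construction.* Starting from $v$, we build a strictly $\sqsubseteq$-increasing transfinite sequence of assignments $u$, each with $u\sqsubseteq F(u)$. There are two kinds of successor move.

1. If $F(u)\ne u$, pass to $F(u)$.
2. If $F(u)=u$ and some nontrivial $u$-run has $u(x_k)\sqsubseteq z_k$ for all $k$, pass to
$$u'(x)=u(x)\vee\bigvee\{z_k:x_k=x\}.$$

The first move clearly preserves the requirements. In the second, every term of the join is $\sqsupseteq u(x)$, so $u\sqsubseteq u'$. Also $z_k\ge u(x_k)$ for all $k$, strictly for some $k$, so $u'\ne u$. Next,
$$z_k=z_k\vee u(x_k)\sqsubseteq z_k\vee u'(x_k)=u'(x_k).$$
Since $u=F(u)\sqsubseteq F(u')$, it follows that
$$z_k=u(x_k)\vee g_k(z_{k+1})\sqsubseteq F(u')(x_k)\vee g_k(u'(x_{k+1}))=F(u')(x_k).$$
Thus every term in the join defining $u'(x)$ is $\sqsubseteq F(u')(x)$, and so $u'\sqsubseteq F(u')$.

At a limit stage, each coordinate is eventually constant, and we take the eventual values. The condition $u\sqsubseteq F(u)$ persists by monotonicity. The sequence must stop, at a solution $w$ to which move 2 does not apply. All its members are $\sqsubseteq w$.

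*Rigidity.* Let $(z_k)$ be a $w$-run along a path $(x_k)$. Put $z^0_k=z_k$ and $z_k^{j+1}=v(x_k)\vee g_k(z^j_{k+1})$. Since $v\sqsubseteq w$, we have $z_k^1\sqsubseteq z_k^0$, and then $z_k^{j+1}\sqsubseteq z_k^j$ by induction. Each coordinate stabilizes, and the limit is a $v$-run, which must be trivial. Hence $v(x_k)\sqsubseteq z_k$ for all $k$.

We show that every member $u$ of the sequence has $u(x_k)\sqsubseteq z_k$ for all $k$. This holds at the start and is preserved at limits. For the two moves, we have respectively
$$F(u)(x_k)=F(u)(x_k)\vee g_k(u(x_{k+1}))\sqsubseteq w(x_k)\vee g_k(z_{k+1})=z_k,$$
$$u'(x_k)=u(x_k)\vee u'(x_k)\sqsubseteq z_k\vee w(x_k)=z_k.$$
So $w(x_k)\sqsubseteq z_k$ for all $k$. Since move 2 does not apply to $w$, the run is trivial. ∎

### 5.3 Solvability of all networks

**Theorem 3.** *Let $A$ be an algebra with finite memory. If there is no liar over $A$, then every network over $A$ has a solution. Moreover, given the tables of $A$, one can in polynomial time find a liar or determine that there is none.*

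*Proof.* Fix a maximal chain of congruences $\theta_0\subset\dots\subset\theta_M$. Here $\theta_0$ is equality, and $\theta_M$ collapses each sort to a point.

*Case 1: some $A/\theta_j$ has a flip.* The flip is induced by a polynomial $p$ of $A$, which has no fixed point. Write
$$p=\tau_0\,g_0\,\tau_1\cdots g_{K-1}\,\tau_K,$$
where $\tau_k$ is translation by $b_k$. We have $K\ge1$, since translations have fixed points. Consider the cycle $x_0,\dots,x_{K-1}$ with gates $g_0,\dots,g_{K-1}$ and constants $b_0\vee b_K,b_1,\dots,b_{K-1}$. If $v$ solved it, then $s=\tau_0g_0\tau_1\cdots g_{K-1}(v(x_0))$ would satisfy $\tau_K(s)=v(x_0)$, and so $p(s)=s$. Hence this cycle is a liar.

*Case 2: no $A/\theta_j$ has a flip.* Fix a network. We show by downward induction on $j$ that it has a rigid solution over $A/\theta_j$. This is trivial for $j=M$.

For the induction step, work in $A/\theta_j$ and put $\theta=\theta_{j+1}/\theta_j$. Let $C$ be a rigid solution modulo $\theta$. By Lemma 3, (a) or (b) holds.

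Suppose (a) holds. Take a path and offsets as in Lemma 4. If no $P_K$ were confined, then for every $K$ there would be classes $z_0,\dots,z_K$ with $z_0\ne C(x_0)$ and $z_k=C(x_k)\vee g_k(z_{k+1})$ for $k<K$. König's lemma would give a nontrivial $C$-run. So some $P_K$ is confined, hence flat, and Lemma 4 applies.

Suppose (b) holds, with order $\sqsubseteq$. For a tuple $a=(a_\ell)$ with $a_\ell\mathrel\theta0$, let $N_a$ be the network with constants $\kappa(x)\vee a_{\ell(x)}$. Modulo $\theta$, it still has the rigid solution $C$. For $a=(c^\theta_\ell)$, finite memory gives the hypothesis of Lemma 4 with $K=d$. So this $N_a$ has a rigid solution.

The classes are connected, so we can pass from $(c^\theta_\ell)$ to the zero tuple by finitely many changes, each replacing one coordinate by a $\sqsubseteq$-comparable element. Apply Lemma 5 at each change, with $\sqsubseteq$ or its converse. We end with a rigid solution of the original network. This completes the induction.

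Thus a liar exists in Case 1, and all networks are solvable in Case 2.

*The algorithm.* The congruence generated by a pair is computable in polynomial time by closure. A minimal congruence different from equality is generated by one pair, so we can find one by comparing these congruences. Passing to the quotient and repeating gives a maximal chain.

It remains to look for flips in each quotient. Try all pairs $u_0\ne u_1$ of a common sort. For each $s$ of that sort, search for a polynomial $q_s$ that exchanges $u_0,u_1$ and sends $s$ into $\{u_0,u_1\}$. This is a reachability problem on triples of elements, with gates and translations as edges. If a flip with image $\{u_0,u_1\}$ exists, all these searches succeed.

Conversely, suppose they all succeed. Start with the identity $p$. While the image of $p$ contains some $s\notin\{u_0,u_1\}$, replace $p$ by $q_s\circ p$. Each replacement shrinks the image. At the end, $p$ has image $\{u_0,u_1\}$ and permutes it. So $p$ or $q_{u_0}\circ p$ is a flip of polynomial length, and Case 1 turns it into a liar. ∎

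## 6 Decidability and Complexity

We return to the notation of Section 3.2.

**Definition 7 (Spectrum).** A *family* $J$ assigns a set $J_\ell$ of profiles to each label $\ell$.

- It is *closed* if each $J_\ell$ contains $\emptyset$ and is closed under unions, and $g_{i,\ell'}(J_{\ell'})\subseteq J_\ell$ whenever $\ell\to_i\ell'$.
- It is *supported* if every $s\in J_\ell$ is a possibly empty union of sets $g_{i,\ell'}(s')$ with $\ell\to_i\ell'$ and $s'\in J_{\ell'}$.

The *spectrum* of a context is the family $J_\ell=\{\sigma_{\mathit{Cxt}}(B):B\in\mathbf B,\ \ell(B)=\ell\}$. Bases outside the context are included.

A closed family is an algebra. Its sorts are the labels, its join is union, and it has a gate $g_{i,\ell'}:J_{\ell'}\to J_\ell$ for each $\ell\to_i\ell'$. Its tables have size $2^{O(|\Sigma|)}$.

**Lemma 6.** *Every closed family has finite memory.*

*Proof.* Write $s\approx_ks'$ if two profiles contain the same formulas of depth at most $k$. This always holds for $k=0$. Let $s\mathrel\theta s'$ and $s\approx_ks'$, and consider a step $P=b\cup g_{i,\ell'}(\cdot)$ with $b\supseteq c^\theta_\ell$. We show that $P(s)\approx_{k+1}P(s')$.

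If $(\ell',s)$ or $(\ell',s')$ falsifies $\chi$, one of the two gate values is $\emptyset$. Both values then lie in the class of $\emptyset$, so both are subsets of $b$, and $P(s)=P(s')$.

Otherwise, membership of $\mathtt I_i\psi$ in either gate value depends only on the truth of $\psi$. If $\mathtt I_i\psi$ has depth at most $k+1$, then $\psi$ has the same truth value at $(\ell',s)$ and $(\ell',s')$.

Steps also preserve $\theta$. So we can take $d$ to be the largest depth of a formula in $\Sigma$. ∎

We can now describe the spectra of stable contexts by finite conditions.

**Theorem 4.** *A family is the spectrum of a $\chi$-stable context iff it is closed, supported, and has no liar.*

*Proof.* ($\Rightarrow$) Let $J$ be the spectrum and $\sigma$ the corresponding solution of (1). By (1), $J$ is supported. For each $s\in J_\ell$, choose a base with label $\ell$ and profile $s$. Choose finite sets $T_i(\ell,s)$ of its $i$-alternatives whose contributions to (1), over all $i$, have union $s$.

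Apply Lemma 2 to a single node with label $\ell$. With no alternatives, the new base has profile $\emptyset$. With $i$-alternatives $T_i(\ell,s)\cup T_i(\ell,s')$ for each $i$, it has profile $s\cup s'$. If $\ell\to_i\ell'$ and its only alternative is an $i$-alternative with label $\ell'$ and profile $s'$, it has profile $g_{i,\ell'}(s')$. So $J$ is closed.

Now take a cycle over $J$ whose edge from $x_k$ to $x_{k+1}$ has gate $g_{i_k,\ell(x_{k+1})}$. Apply Lemma 2 with $\mathit{Alt}_i(x_k)=T_i(\ell(x_k),\kappa(x_k))$, adding $x_{k+1}$ when $i=i_k$. By (1), the map $x_k\mapsto\sigma(B^{x_k})$ solves the cycle. So there is no liar.

($\Leftarrow$) Apply Lemma 2 to the nodes $(\ell,s)$ with $s\in J_\ell$. The node $(\ell,s)$ has label $\ell$, and its $i$-alternatives are the nodes $(\ell',s')$ with $\ell\to_i\ell'$ and $g_{i,\ell'}(s')\subseteq s$. We obtain distinct bases $B^{\ell,s}$.

Form a network on $\mathbf B$ whose sorts are the labels. The node $B^{\ell,s}$ has constant $s$ and no outgoing edges. Every other node $B$ has constant $\emptyset$, and an edge to $B'$ with gate $g_{i,\ell(B')}$ whenever $B\,\mathcal R_i\,B'$. By Lemma 6 and Theorem 3, the network has a solution $\sigma$.

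This $\sigma$ satisfies (1) at the nodes $B^{\ell,s}$ because $J$ is supported, and at the other nodes by construction. By Lemma 1 it comes from a stable context. It takes its values in $J$, and $\sigma(B^{\ell,s})=s$. So the spectrum is $J$. ∎

Call a set of bases *self-contained* if it contains all alternatives of its members.

**Corollary 1.** *If $\chi$ has no stable context, then (1) has no solution on some finite self-contained set of bases.*

*Proof.* Suppose that (1) is solvable on every finite self-contained set, and let $\mathbf F$ be the union of these sets. Each equation for a member of $\mathbf F$ has finitely many unknowns, each with finitely many possible values. Any finitely many members of $\mathbf F$ lie in one finite self-contained set. By compactness, (1) has a solution on $\mathbf F$.

When Lemma 2 is applied with existing bases from $\mathbf F$, the new bases also lie in $\mathbf F$. So the first half of the preceding proof shows that the values of this solution form a closed, supported family with no liar. Theorem 4 then gives a stable context. ∎

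**Theorem 5.** *For every $n\ge1$, stable satisfiability and stable model checking are NEXPTIME-complete.*

*Proof.* Hardness is Theorem 1. For membership, let $\Sigma$ consist of the subformulas of $\chi$, $\varphi$ and the $\mathtt I_i\bot$. Guess a family $J$ and check the conditions of Theorem 4. By Lemma 6 and Theorem 3, this takes time $2^{O(|\Sigma|)}$.

Call a profile *serial* if it contains every $\mathtt I_i\bot$. A base has alternatives in the context for all agents iff its profile is serial. Check that every $s\in J_\ell$ with $(\ell,s)\models\chi$ is serial. For satisfiability, check also that $(\ell,s)\models\varphi$ for some $\ell$ and some serial $s\in J_\ell$.

For model checking, include in $\Sigma$ the subformulas of the members of each $B_i$ as well. Then $B\,\mathcal R_i\,B'$ depends only on $\ell(B')$. In any stable context with spectrum $J$, the profile of $B$ is therefore
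$$s=\bigcup_i\ \bigcup_{\ell'\models B_i}\ \bigcup_{s'\in J_{\ell'}}g_{i,\ell'}(s').$$
Check that $s$ is serial and that $(\ell(B),s)\models\varphi$. ∎

For the existence problem no guessing is needed, because enlarging the family can give a liar at most one solution.

**Theorem 6.** *For every $n\ge1$, the existence problem is EXPTIME-complete.*

*Proof.* Hardness is Theorem 2. For membership, we maintain a closed family $J$ that is contained in the spectrum of every stable context. Initially $J$ is the least closed family.

If $J$ has no liar, accept. In that case (1) is a network over $J$, so Theorem 3 and Lemma 1 give a stable context.

Otherwise, compute a liar, with nodes $x_k$ and gates $g_{i_k,\ell(x_{k+1})}$. Suppose that $J^*\supseteq J$ is the spectrum of a stable context. By Theorem 4, the cycle has a solution $v$ over $J^*$. If some $(\ell(x_{k+1}),v(x_{k+1}))$ falsified $\chi$, then $v(x_k)=\kappa(x_k)$ would lie in $J$. Going backwards around the cycle, all values of $v$ would lie in $J$, which is impossible. So every node satisfies $\chi$, and
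$$v(x_k)=\kappa(x_k)\cup\{\mathtt I_{i_k}\psi\in\Sigma_1:(\ell(x_{k+1}),v(x_{k+1}))\not\models\psi\}.\tag{2}$$

The equations (2) do not mention $J^*$. They have exactly one solution $v^\circ$ among all assignments of profiles, and it can be computed by induction on depth. If some node falsifies $\chi$ under $v^\circ$, reject, since no $J^*$ can exist. Otherwise $v^\circ$ satisfies the equations of the liar, so it has a value outside $J$. Replace $J$ by the least closed family containing $J$ and the values of $v^\circ$, and repeat.

Every $J^*$ contains these values, so the invariant is preserved. The family grows in each round. Hence there are at most $2^{|\Sigma|}$ rounds, each taking time $2^{O(|\Sigma|)}$. ∎

## 7 Related Work

The closest results concern contexts whose definition involves no implicit belief. Lorini [13] introduces the contexts $\{B:B\models\alpha\}$ for $\alpha\in\mathcal L^0$ and proves model checking over them PSPACE-hard. De Lima, Lorini and Schwarzentruber [6] prove model checking PSPACE-complete for contexts given by finite vocabularies, in a language with only believing. No fixed point equation arises in either setting. We know of no earlier decidability result for Definition 2.

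That definition is modelled on Moore's autoepistemic logic [14] and Levesque's only knowing [11]. If there is one agent and only bases with $B_1=\emptyset$ are allowed, it becomes the possible-worlds definition of a stable expansion. Example 1 parallels the familiar fact that the premise "$p$ is believed" has no stable expansion. Gottlob [9] shows that the existence of stable expansions is $\Sigma^p_2$-complete. There, each belief formula has a single truth value throughout the model, which can be guessed. Here its value varies over a continuum of bases. A similar circularity occurs in knowledge-based programs [8]. Work combining only knowing with common knowledge [2, 5] addresses a different question, namely how to build a space of worlds rich enough to interpret both operators.

Cycles are classical obstructions to fixed points. Richardson [16] proves that finite digraphs without odd cycles have kernels. Papadimitriou and Yannakakis [15] characterize structurally total logic programs by the absence of cycles with an odd number of negations. Theorem 3 concerns many-valued gates, which need not have signs, and networks with arbitrary infinite branching.

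Three techniques in its proof are borrowed. Minimal polynomial images and the compatible orders they induce come from Hobby and McKenzie [10]. Transferring fixed points along comparable monotone maps is standard in the theory of dismantlable posets [1]. The search for flips follows the greedy method for reset words [7]. The additional ingredient is rigidity, which Lemmas 4 and 5 carry through the whole chain of congruences.

## 8 Conclusion

Lorini's decidability theorem extends to contexts defined by an arbitrary common ground formula. His PSPACE bound does not, unless PSPACE = NEXPTIME. The full cost appears already when implicit beliefs are not nested.

Our proofs use the unrestricted set $\mathbf B$, including infinite bases, and assume neither truthfulness nor introspection. We leave open the corresponding problems for the truthful and introspective variants proposed in [12]. We also do not know whether finite memory can be dropped from Theorem 3.
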